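\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\title{\bfseries Splitting with Two Different Linear Kernels: Sharp Deterministic Complexity Exponents for the Sum of Two Pair-Monotone Operators}
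\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the inclusion $0\in A(x)+B(x)$ in a real Hilbert space when the pairs $(A,v)$ and $(B,w)$ are monotone for two known invertible bounded linear kernels, which may differ. The operator $A$ is Lipschitz continuous and is evaluated directly. The operator $B$ has bounded domain and is accessed through an everywhere defined generalized resolvent. Let $k=\min_{c>0}\rank(v-cw)$. For every pair of kernels with $k$ finite, we determine, up to logarithmic factors, the number of calls that a deterministic algorithm needs to reach residual $\eps$. In infinite dimension it is $\eps^{-1}$ for $k\le1$, $\eps^{-3/2}$ for $k=2$, and $\eps^{-(k-1)}$ for $k\ge3$. In a fixed finite dimension it is polylogarithmic for $k\le1$ and $\eps^{-(k-1)}$ for $k\ge2$. No polynomial bound holds when $k=\infty$. The number of calls is finite for all $\eps$ if and only if $v-cw$ is compact for some $c>0$.
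\end{abstract}

\paragraph{Mathematics Subject Classification (MSC 2020):} 47H05, 47J22, 49J53, 65Y20.

\section{Introduction}

The subject of this paper is the inclusion
\begin{equation}\label{main}
0\in A(x)+B(x)
\end{equation}
in a real Hilbert space $\HH$, with a single-valued operator $A$ and a set-valued operator $B$. Neither operator has to be monotone.

Pair monotonicity is a recent way to give such problems a structure. It asks that the increments of an operator make a nonobtuse angle with those of an auxiliary mapping, which we call a \emph{kernel}. The notion comes from \cite{acl}. It was combined with the warped resolvents of \cite{bc} in the proximal methods of \cite{LDT,LMT}. Le, Mazgouri and Th\'era \cite{source} then obtained forward--backward and Tseng algorithms for \eqref{main}, under the hypothesis that \emph{the same} kernel $v$ makes both $(A,v)$ and $(B,v)$ monotone.

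This hypothesis is a serious obstacle in the constrained problems that motivate the theory, namely
\[
0\in A(x)+N_C(x).
\]
The normal cone of a closed convex set always has the identity as a kernel. A nonmonotone $A$ needs another one. For instance, the gradient of an indefinite quadratic function has a reflection as a kernel. The two kernels cannot in general be reconciled: a common invertible linear kernel turns \eqref{main} into a monotone inclusion, whereas $0\in-x+N_{[-1,1]}(x)$ has three isolated solutions. We therefore ask what can be done when $(A,v)$ and $(B,w)$ are monotone for \emph{different} kernels.

We answer this question for all invertible bounded linear kernels $v$ and $w$, assuming that $A$ is Lipschitz continuous, $\dom B$ is bounded and $\ran(B+w)=\HH$. The answer is governed by the \emph{mismatch rank}
\begin{equation}\label{rank}
k=\min_{c>0}\,\rank(v-cw)\in\{0,1,2,\dots,\infty\}.
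\end{equation}
Let $\NN(\eps)$ be the least number of evaluations of $A$ and of the resolvents $(\gamma B+w)^{-1}$ with which a deterministic algorithm can guarantee a residual at most $\eps$. Theorem~\ref{thm:main} gives the following orders for $\NN(\eps)$, up to powers of $\log(1/\eps)$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
 & $k\le1$ & $k=2$ & $3\le k<\infty$ & $k=\infty$\\ \hline
$\dim\HH=\infty$ & $\eps^{-1}$ & $\eps^{-3/2}$ & $\eps^{-(k-1)}$ & superpolynomial or infinite\\
$\dim\HH$ finite and fixed & $1$ & $\eps^{-1}$ & $\eps^{-(k-1)}$ & --
\end{tabular}
\end{center}
Moreover, $\NN(\eps)$ is finite for all $\eps>0$ exactly when $v-cw$ is compact for some $c>0$. These statements hold for each individual pair of kernels. Thus a mismatch of rank one, however large its norm, leaves the exponent of the monotone case unchanged. A mismatch of rank two, however small its norm, raises the exponent.

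The case $k=0$ is the monotone case, where the order $\eps^{-1}$ is known; see \cite{Dia,Nem}. Splitting methods for mismatched adjoints \cite{CPR,PR} and for semimonotone operators \cite{ADT} work under inequalities between moduli, which limit the size of the defect. We put no limit on its size. The closest precedent for a classification by rank is in bimatrix games. Games of fixed rank admit approximation schemes \cite{KT}, games of rank one are solved by bisection over a parametric linear program \cite{AGMS}, and games of rank three are PPAD-hard \cite{Mehta}. From these works we take the idea of freezing the low-rank part and searching over the frozen parameter. The exponent $k-1$ is that of Brouwer's fixed point problem in $\R^k$; see \cite{HPV} and the matching bounds in \cite{CD}.

Our first contribution is an algorithm (Theorem~\ref{thm:upper}). A direct use of the freezing idea would solve about $\eps^{-(k-1)}$ monotone problems at a cost of about $\eps^{-1}$ each. This is not optimal for any $k\ge2$. We solve the frozen problems on a hierarchy of grids, and use the solutions on one grid to build a Tikhonov operator for the next. That operator is strong outside a subspace of small dimension, so the problems get cheaper as they get more numerous, and yet it barely changes the residual. The construction borrows from recursive regularization \cite{AZ} and from reduced basis methods \cite{QMN}.

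Our second contribution is the matching lower bounds (Theorem~\ref{thm:lower}). We show that every pair of kernels of finite mismatch rank $k$ can simulate a $k$-dimensional Brouwer problem. For the exponent $3/2$, we hide each value of a planar Brouwer function behind the solution of an ill-conditioned linear equation. A trace inequality shows that the costs of these equations add up.

Section~\ref{sec2} collects the tools. Section~\ref{sec3} contains the algorithms and all the complexity bounds. Examples are given in Section~\ref{sec4}, and Section~\ref{sec5} closes with open questions.

\section{Preliminaries}\label{sec2}

Throughout, $\HH\ne\{0\}$ is a real Hilbert space with closed unit ball $\ball$ and identity $I$. We write $P_V$ for the orthogonal projection onto a closed subspace $V$, $N_C$ for the normal cone of a convex set $C$, and $y\otimes y$ for the operator $x\mapsto\ip xy y$. Self-adjoint operators are ordered by $\preceq$, and $\|x\|_S^2=\ip{Sx}x$ when $S\succeq0$. When two points are compared, $\Delta$ denotes the difference of the corresponding quantities.

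\begin{definition}[\cite{acl,source}]
Let $v:\HH\to\HH$. The pair $(B,v)$ is \emph{monotone} if $\ip{b-b'}{v(x)-v(x')}\ge0$ whenever $b\in B(x)$ and $b'\in B(x')$. For single-valued $A$, the pair $(A,v)$ is \emph{$L$-Lipschitz continuous} if $\|A(x)-A(x')\|\le L\|v(x)-v(x')\|$ for all $x,x'$.
\end{definition}

An \emph{$\eps$-solution} of $0\in T(x)$ is a point $x$ with $d(0,T(x))\le\eps$. We use the following standard facts \cite{BC}. A monotone operator $G$ is maximally monotone if and only if $\ran(I+G)=\HH$. In that case $J_G=(I+G)^{-1}$ is nonexpansive, and adding a continuous monotone mapping on $\HH$ preserves maximality. If $G$ is also $\mu$-strongly monotone, then it has a unique zero and $J_G$ is $(1+\mu)^{-1}$-Lipschitz continuous.

The first lemma is a form of the transportation formula of \cite{BSS}.

\begin{lemma}\label{lem:avg}
Let $G$ be maximally monotone and $\sigma\ge0$. Let $(\bar x,\bar b)=\sum_i\lambda_i(x_i,b_i)$ be a convex combination of points of $\gra G$ with $\ip{b_i-b_j}{x_i-x_j}\le\sigma^2$ for all $i,j$. Then $\|J_G(\bar x+\bar b)-\bar x\|\le\sigma$. If $G:\HH\to\HH$ is $1$-Lipschitz continuous, then also $\|G(\bar x)-\bar b\|\le2\sigma$.
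\end{lemma}

\begin{proof}
Put $x=J_G(\bar x+\bar b)$ and $b=\bar b+\bar x-x\in G(x)$. Then
\[
0\le\sum_i\lambda_i\ip{b-b_i}{x-x_i}=-\|x-\bar x\|^2+\tfrac12\sum_{i,j}\lambda_i\lambda_j\ip{b_i-b_j}{x_i-x_j}.
\]
Hence $\|b-\bar b\|=\|x-\bar x\|\le\sigma$, and both claims follow.
\end{proof}

\begin{lemma}\label{lem:metric}
Let $S,S'\succeq0$ be bounded and invertible, with $e^{-\theta}S'\preceq S\preceq e^{\theta}S'$ for some $\theta\in[0,1]$. Then, for all $x,z\in\HH$,
\[
\ip{Sx-S'z}{x-z}\ge\tfrac12\|x-z\|_S^2-\theta^2\|z\|_{S'}^2 .
\]
\end{lemma}

\begin{proof}
The left side equals $\|x-z\|_S^2+\ip{(S-S')z}{x-z}$, which is at least $\frac12\|x-z\|_S^2-\frac12\|(S-S')z\|_{S^{-1}}^2$. The operator $\Xi=S'^{-1/2}SS'^{-1/2}$ has its spectrum in $[e^{-\theta},e^\theta]$. Therefore
\[
(S-S')S^{-1}(S-S')=S'^{1/2}(\Xi+\Xi^{-1}-2I)S'^{1/2}\preceq(2\cosh\theta-2)S'\preceq2\theta^2S'.\qedhere
\]
\end{proof}

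The lower bounds use three known results. Let $e_1,\dots,e_d$ be the standard basis of $\R^d$. A \emph{discrete Brouwer function} is a mapping $f:\{0,\dots,n\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ such that $p+f(p)$ always lies in the grid, and $\|f(p)-f(p')\|_\infty\le1$ whenever $\|p-p'\|_\infty\le1$.

\begin{theorem}[\cite{CD}; see also \cite{CT}]\label{thm:CD}
Let $d\ge2$. Every discrete Brouwer function has a zero. There is $c_d>0$ such that, for all large $n$, every deterministic algorithm that finds a zero reads at least $c_dn^{d-1}$ values of $f$ in the worst case.
\end{theorem}

\begin{theorem}[Pole shifting, in dual form \cite{Sontag}]\label{thm:pole}
Let $\Theta_0$ be a real $d\times d$ matrix, and let $O$ be a real matrix with $d$ columns. There is a real matrix $K$ such that every eigenvalue of $\Theta_0+KO$ other than $-1$ is an eigenvalue of $\Theta_0$ with an eigenvector in $\ker O$.
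\end{theorem}

\begin{theorem}[\cite{BS}]\label{thm:BS}
There is a Lipschitz continuous retraction of the closed unit ball of $\ell_2$ onto the unit sphere.
\end{theorem}

\section{Main results}\label{sec3}

Fix invertible bounded linear operators $v,w$ on $\HH$ and numbers $L,R>0$. Let $k$ be given by \eqref{rank}.

\medskip
\noindent\textbf{Assumption 1.} The pairs $(A,v)$ and $(B,w)$ are monotone, and $(A,v)$ is $L$-Lipschitz continuous.

\medskip
\noindent\textbf{Assumption 2.} $\ran(B+w)=\HH$ and $\dom B\subset R\,\ball$.

\medskip
Under these assumptions $B\circ w^{-1}$ is maximally monotone, so $(\gamma B+w)^{-1}$ is single-valued on all of $\HH$ for each $\gamma>0$. A \emph{call} is one evaluation of $A$ or of one of these resolvents. An \emph{algorithm} knows $v,w,L,R,\eps$, and chooses its calls and its output as arbitrary deterministic functions of the earlier answers. Only calls are counted. We let $\NN(\eps)\in\mathbb N\cup\{\infty\}$ be the least number of calls with which some algorithm finds an $\eps$-solution of every solvable inclusion \eqref{main} satisfying Assumptions 1 and 2. Our upper bounds do not use solvability. Set
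\[
\nu(k)=\max\Bigl\{1,\ \frac{k+1}2,\ k-1\Bigr\}.
\]

\begin{theorem}\label{thm:main}
In {\rm(a)} and {\rm(b)}, $\eps$ is sufficiently small and $C>0$ depends only on $v,w,L,R$.
\begin{enumerate}[\rm(a)]
\item If $\dim\HH=\infty$ and $k<\infty$, then $C^{-1}\eps^{-\nu(k)}\le\NN(\eps)\le C\eps^{-\nu(k)}\log^C(1/\eps)$.
\item Let $\dim\HH<\infty$. If $k\le1$, then $\NN(\eps)\le C\log^C(1/\eps)$. If $k\ge2$, then $C^{-1}\eps^{1-k}\le\NN(\eps)\le C\eps^{1-k}\log^C(1/\eps)$.
\item If $k=\infty$, then $\eps^s\NN(\eps)\to\infty$ as $\eps\to0$, for every $s>0$.
\item $\NN(\eps)<\infty$ for all $\eps>0$ if and only if $v-cw$ is compact for some $c>0$.
\end{enumerate}
\end{theorem}

The theorem follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} below. We begin with a change of variables. Choose $c>0$ attaining the minimum in \eqref{rank}, or, when $k=\infty$ and this is possible, making $v-cw$ compact. Put
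\[
F(\xi)=A(cv^{-1}\xi),\qquad G=B\circ w^{-1},\qquad M=c^{-1}vw^{-1}.
\]
Then $F$ is monotone and $cL$-Lipschitz continuous, and $G$ is maximally monotone with bounded domain. In the variable $wx$, again denoted by $x$, problem \eqref{main} reads
\begin{equation}\label{normal}
0\in F(Mx)+G(x).
\end{equation}
Calls are now evaluations of $F$ and $J_{\gamma G}$. Replacing $(F,G)$ by $(\alpha F(\rho\,\cdot),\alpha G(\rho\,\cdot))$, with $\alpha,\rho>0$, adjusts the Lipschitz constant and the radius of the domain at will, and multiplies residuals by $\alpha$. Hence the values of $L$ and $R$ affect only constants. At the price of one call we can also move the constant $F(0)$ from $F$ to $G$.

For the upper bounds we treat the slightly more general problem
\begin{equation}\label{reduced}
0\in F(x+\phi(x))+G(x).
\end{equation}

\noindent\textbf{Assumption 3.} The mapping $F$ is monotone and $1$-Lipschitz continuous, with $F(0)=0$. The operator $G$ is maximally monotone, with $\dom G\subset\ball$. The mapping $\phi$ is known and $\ell$-Lipschitz continuous, $\phi(0)=0$, and its values lie in a known subspace $E$ of finite dimension $k\ge1$.

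\medskip
We identify $E$ with $\R^k$ by an orthonormal basis. We replace $\phi(x)$ by a variable $t\in E$ and freeze the quantity $2t+P_EF(x+t)$. Precisely, for $x\in\HH$ and $\tau\in E$, let $t(x,\tau)$ be the fixed point of the $\frac12$-contraction $t\mapsto\frac12(\tau-P_EF(x+t))$ on $E$. Set
\[
F_\tau(x)=F(x+t(x,\tau)),\qquad T_\tau=F_\tau+G.
\]

\begin{lemma}\label{lem:freeze}
Suppose that Assumption 3 holds. Consider two points $(x,\tau)$, with the associated quantities $t=t(x,\tau)$ and $a=F_\tau(x)$. Then
\begin{equation}\label{tlip}
\|\Delta t\|\le\|\Delta x\|+\|\Delta\tau\|,\qquad \ip{t(0,\tau)}\tau\ge\tfrac29\|\tau\|^2 .
\end{equation}
If also $b\in G(x)$ and $r=a+b$ at both points, then
\begin{equation}\label{passive}
\ip{\Delta r}{\Delta x}+\tfrac18\|\Delta\tau\|^2\ge\ip{\Delta a}{\Delta x+\Delta t}+\ip{\Delta b}{\Delta x},
\end{equation}
and both terms on the right are nonnegative. Each $F_\tau$ is monotone and $2$-Lipschitz continuous, and each $T_\tau$ is maximally monotone.
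\end{lemma}

\begin{proof}
We have $2\Delta t+P_E\Delta a=\Delta\tau$ and $\|\Delta a\|\le\|\Delta x\|+\|\Delta t\|$. This gives the first inequality and the Lipschitz constant of $F_\tau$. For $t=t(0,\tau)$ we have $\ip t\tau=2\|t\|^2+\ip{F(t)}t\ge2\|t\|^2$ and $\|\tau\|\le3\|t\|$, which gives the second. Finally,
\[
\ip{\Delta a}{\Delta t}=\ip{\Delta\tau-2\Delta t}{\Delta t}\le\tfrac18\|\Delta\tau\|^2 .
\]
Together with the monotonicity of $F$ and $G$, this proves the remaining claims.
\end{proof}

The next lemma says that weak monotonicity on a known subspace of small dimension is cheap to handle. Its outer loop is the ellipsoid method for fixed points, as in \cite{HKS}.

\begin{lemma}\label{lem:solver}
Suppose that Assumption 3 holds. Let $\tau\in E$ and $0<\delta\le\mu\le1$. Let $H$ be a known self-adjoint operator and $V$ a known finite-dimensional subspace, with $\delta I\preceq H\preceq2I$ and $H+\mu P_V\succeq\mu I$. Then a point of $\ball$ within distance $\delta$ of the zero $x^*$ of $T_\tau+H$ can be found deterministically with
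\[
O\Bigl((1+\dim V)^2\,\mu^{-1}\log^4\frac{2+\|\tau\|}\delta\Bigr)
\]
calls, where the implied constant is absolute.
\end{lemma}

\begin{proof}
For $u\in V$, the mapping $\Phi(z)=F_\tau(z)+Hz+\mu(P_Vz-u)$ is $5$-Lipschitz continuous and $\mu$-strongly monotone. Let $x$ be the zero of $\Phi+G$, and put $\gamma=1/10$ and $\eta=\delta^4/200$. We approximate $x$ by three nested iterations:
\begin{itemize}
\item $x$ is the fixed point of the $(1+\gamma\mu)^{-1}$-contraction $J_{\gamma(\Phi+G)}$;
\item $J_{\gamma(\Phi+G)}(y)$ is the fixed point of the $\frac12$-contraction $z\mapsto J_{\gamma G}(y-\gamma\Phi(z))$;
\item $t(z,\tau)$ is the fixed point of a $\frac12$-contraction, and $\|t(z,\tau)\|\le\|z\|+\|\tau\|$.
\end{itemize}
Start each iteration at $0$. The iterates of the first two stay in $\ball$. An error $e$ in each step of a $q$-contraction adds at most $e/(1-q)$ to the final error. Hence $O(\mu^{-1}\log^3((2+\|\tau\|)/\delta))$ calls give a point $\tilde x\in\ball$ with $\|\tilde x-x\|\le\eta$.

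Put $d=u-P_Vx$, $\tilde d=u-P_V\tilde x$ and $u^*=P_Vx^*$. Since $\mu d\in(T_\tau+H)(x)$, we have $\mu\ip d{x-x^*}\ge\delta\|x-x^*\|^2$. Therefore
\[
\|x-x^*\|\le\|d\|/\delta,\qquad \ip d{u-u^*}=\|d\|^2+\ip d{x-x^*}\ge\|d\|^2 .
\]
If $\|\tilde d\|\le\delta^2/4$, then $\|\tilde x-x^*\|\le\delta$ and we stop. This always happens when $V=\{0\}$. Otherwise $\|d\|\ge\delta^2/5$. If $\|u\|\le2$, then every $u'\in V$ with $\|u'-u^*\|\le\eta$ satisfies
\[
\ip{\tilde d}{u-u'}\ge\delta^4/25-6\eta>0 .
\]
Run the ellipsoid method in $V$ (bisection if $\dim V=1$), starting from $2\ball\cap V$. At a center $u$, cut with normal $\tilde d$ if $\|u\|\le2$, and with normal $u$ otherwise. No cut removes a point of the $\eta$-ball around $u^*$, and each cut multiplies the volume by at most $\exp(-1/(2\dim V+2))$. So we stop after $O((\dim V)^2\log(2/\eta))$ cuts.
\end{proof}

We now construct the multilevel regularization. Let $m$ be an integer that is sufficiently large in terms of $k$. For $0\le j\le m$ put
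\[
\delta=4^{-m},\qquad h_j=2^{-m-j},\qquad \mu_j=4^{j-m},\qquad \Gamma_j=h_j\mathbb Z^k .
\]
Thus $h_j$ decreases from $\sqrt\delta$ to $\delta$, $\mu_j$ increases from $\delta$ to $1$, and $\mu_jh_j^2=\delta^2$. We use the weight $\omega(s)=\max\{0,1-s/m^2\}^{5m}$ for $s\ge0$.

\medskip
\noindent\textbf{Algorithm 1.} For $j=0,\dots,m$ and $\tau\in E$, define
\[
K^j_\tau=16^{-j}I+\sum_{p\in\Gamma_{j-1}}\omega\Bigl(\frac{\|\tau-p\|}{h_j}\Bigr)\,y^{j-1}_p\otimes y^{j-1}_p,\qquad
S^j_\tau=h_j^2\,(K^j_\tau)^{-1},\qquad H^j_\tau=\sum_{i=0}^jS^i_\tau,
\]
where the first sum is empty for $j=0$. Let $x^j(\tau)$ be the zero of $T_\tau+H^j_\tau$. For $p\in\Gamma_j$, the \emph{snapshot} $y^j_p\in\ball$ is the approximation of $x^j(p)$ within $\delta$ given by Lemma~\ref{lem:solver}. In that lemma take $\mu=\mu_j$, and let $V$ be the span of the snapshots with positive weight in $K^j_p$. A snapshot is computed only when it is first needed, and is then stored.

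\medskip
The algorithm is well defined. At most $m^{2k}$ weights are positive in each sum. We have $S^0_\tau=\delta I$ and $S^j_\tau\preceq\mu_jI$, so $\delta I\preceq H^j_\tau\preceq2I$. Also $S^j_p$ leaves $V$ invariant and equals $\mu_jI$ on $V^\perp$, so $H^j_p+\mu_jP_V\succeq\mu_jI$. When $\dim\HH<\infty$, one may instead take $\mu=1$ and $V=\HH$; we call this the \emph{finite-dimensional variant}.

The following lemma is the central estimate.

\begin{lemma}\label{lem:energy}
Suppose that Assumption 3 holds, and put $\kappa=1+\sqrt{2k+9}$. If $m$ is sufficiently large in terms of $k$, then for all $\tau\in E$ and $0\le i\le j\le m$,
\begin{equation}\label{energy}
\|x^j(\tau)\|_{S^i_\tau}\le\kappa(h_i+\dots+h_j)\le2\kappa h_i .
\end{equation}
Moreover, let $p\in E$, $z=x^j(p)$, $0<h\le h_j$ and $\|\tau-p\|\le\sqrt k\,h$. Then for all $x\in\HH$,
\begin{equation}\label{almost}
\ip{H^j_\tau x-H^j_pz}{x-z}\ge\tfrac12\|x-z\|^2_{H^j_\tau}-\tfrac k2h^2 .
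\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the operators $S^i_\tau$ vary slowly.} Distinguishing the cases $1-s/m^2\ge\frac12$ and $1-s/m^2<\frac12$, we find
\[
|\omega'(s)|\le\frac{10}m\bigl(\omega(s)+2^{-5m}\bigr).
\]
For large $m$ we have $m^{2k}2^{-5m}\le16^{-m}\le16^{-i}$, and all snapshots lie in $\ball$. So, for a unit vector $u$, the function $\psi(\tau)=\ip{K^i_\tau u}u$ satisfies $|\psi'|\le10\psi/(mh_i)$ almost everywhere along each unit-speed segment. We integrate this inequality and use that inversion reverses the order of positive operators. The result is
\begin{equation}\label{slow}
e^{-\theta}S^i_p\preceq S^i_\tau\preceq e^{\theta}S^i_p\qquad\text{whenever }\ \theta\ge\frac{10\|\tau-p\|}{mh_i}.
\end{equation}

\emph{Step 2: \eqref{energy} at level $j$ implies \eqref{almost} at level $j$.} For $i\le j$ put $\theta_i=10\sqrt k\,h/(mh_i)$, which is at most $1$ for large $m$. Apply Lemma~\ref{lem:metric} to $S^i_\tau$ and $S^i_p$, and sum over $i$. For large $m$, the total error is
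\[
\sum_{i\le j}\theta_i^2\|z\|^2_{S^i_p}\le\frac{400\kappa^2(m+1)}{m^2}\,kh^2\le\frac k2h^2 .
\]

\emph{Step 3: proof of \eqref{energy} by induction on $j$.} For $j=0$ it holds because $S^0_\tau=h_0^2I$ and $x^0(\tau)\in\ball$. Let $j\ge1$, and choose $p\in\Gamma_{j-1}$ with $\|\tau-p\|\le\sqrt k\,h_j$. Write
\[
x=x^j(\tau),\qquad z=x^{j-1}(p),\qquad y=y^{j-1}_p,\qquad S=S^j_\tau,\qquad H=H^{j-1}_\tau .
\]
For large $m$ we have $\omega(\sqrt k)\ge\frac14$, so $K^j_\tau\succeq\frac14\,y\otimes y$. Testing this on $(K^j_\tau)^{-1}y$ gives $\ip{(K^j_\tau)^{-1}y}y\le4$, that is, $\|y\|_S\le2h_j$. Also $\|z-y\|_S\le\delta\le h_j$, since $S\preceq I$. Hence $\|z\|_S\le3h_j$.

We have $-Hx-Sx\in T_\tau(x)$ and $-H^{j-1}_pz\in T_p(z)$. By \eqref{passive},
\[
\ip{Hx-H^{j-1}_pz}{x-z}+\ip{Sx}{x-z}\le\tfrac k8h_j^2 .
\]
Bound the first term from below by \eqref{almost} at level $j-1$, with $h=h_j$. The second term is at least $\frac12\|x\|_S^2-\frac12\|z\|_S^2$. It follows that
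\[
\|x-z\|_H^2+\|x\|_S^2\le(2k+9)h_j^2=(\kappa-1)^2h_j^2 .
\]
This proves \eqref{energy} for $i=j$. For $i<j$, use $S^i_\tau\preceq H$, \eqref{slow} and $e^{\theta_i/2}\le1+\theta_i$ to get
\[
\|x\|_{S^i_\tau}\le(1+\theta_i)\|z\|_{S^i_p}+(\kappa-1)h_j .
\]
For large $m$ we have $\theta_i\|z\|_{S^i_p}\le20\kappa\sqrt k\,h_j/m\le h_j$. Thus $\|x\|_{S^i_\tau}\le\|z\|_{S^i_p}+\kappa h_j$, which completes the induction.
\end{proof}

It remains to choose $\tau$ so that $t=\phi(x)$. For $p\in\Gamma_m$ put $y_p=y^m_p$. Let $s_p\in E$ be an approximation of $t(y_p,p)$ within $\delta$, obtained by iterating its defining contraction. Let $\lambda_p(\tau)$ be the weights of multilinear interpolation on $\Gamma_m$, and set
\[
\bar y(\tau)=\sum_p\lambda_p(\tau)y_p,\qquad g(\tau)=\sum_p\lambda_p(\tau)s_p-\phi(\bar y(\tau)).
\]
The mapping $g:E\to E$ is continuous. On a face of a grid cell, it is determined by the data at the vertices of that face.

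\medskip
\noindent\textbf{Algorithm 2.} Let $\rho$ be the least power of $2$ with $\rho\ge5(\ell+2)$, and start with the cube $[-\rho,\rho]^k$.
\begin{enumerate}
\item Divide the current cube into $2^k$ equal subcubes. Compute $y_p$ and $s_p$ at the nodes of $\Gamma_m$ on their boundaries. If $g$ vanishes at a point $\tau$ of these boundaries, go to step 3.
\item Pass to a subcube on which $g$ has nonzero Brouwer degree. If it is a single grid cell, choose a zero $\tau$ of $g$ in it. Otherwise return to step 1.
\item With $\bar y=\bar y(\tau)$, return the forward--backward step $\hat x=J_G\bigl(\bar y-F(\bar y+\phi(\bar y))\bigr)$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Suppose that Assumption 3 holds. There is $C>0$, depending only on $k$ and $\ell$, such that for $m\ge C$ Algorithm 2 returns a $Cm\delta$-solution of \eqref{reduced} after at most
\[
Cm^{4k+8}\,\delta^{-\nu(k)}
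\]
calls. The finite-dimensional variant needs at most $C(\dim\HH)^2m^8\delta^{1-k}$ calls. Consequently, the upper bounds in Theorem~\ref{thm:main}{\rm(a),(b)} and the ``if'' part of {\rm(d)} hold.
\end{theorem}

\begin{proof}
\emph{Termination.} If $\lambda_p(\tau)>0$, then \eqref{tlip} gives $\|s_p-t(0,\tau)\|\le\delta+1+\sqrt k\,\delta\le2$. Hence $\|g(\tau)-t(0,\tau)\|\le\ell+2$. By \eqref{tlip} again, $\ip{g(\tau)}\tau>0$ whenever $\|\tau\|\ge\rho$. So $g$ has degree $1$ on the initial cube. The degree is additive and depends only on boundary values. Therefore a zero $\tau$ of $g$ is found after $O(m)$ rounds.

\emph{Accuracy.} For the nodes $p$ with $\lambda_p(\tau)>0$, put
\[
x_p=x^m(p),\quad t_p=t(x_p,p),\quad a_p=F(x_p+t_p),\quad r_p=-H^m_px_p,\quad b_p=r_p-a_p\in G(x_p).
\]
Bars denote averages with the weights $\lambda_p(\tau)$. By \eqref{energy},
\[
\|S^i_px_p\|\le\sqrt{\mu_i}\,\|x_p\|_{S^i_p}\le2\kappa\sqrt{\mu_i}\,h_i=2\kappa\delta .
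\]
Hence $\|\bar a+\bar b\|=\|\bar r\|\le2\kappa(m+1)\delta$.

For any two of these nodes, \eqref{almost} with $j=m$ and $h=\delta$ gives $\ip{\Delta r}{\Delta x}\le k\delta^2/2$. By \eqref{passive}, both $\ip{\Delta a}{\Delta x+\Delta t}$ and $\ip{\Delta b}{\Delta x}$ are then at most $k\delta^2$. Lemma~\ref{lem:avg} yields
\[
\|F(\bar x+\bar t)-\bar a\|\le2\sqrt k\,\delta,\qquad \|J_G(\bar x+\bar b)-\bar x\|\le\sqrt k\,\delta .
\]
Moreover $\|\bar y-\bar x\|\le\delta$, $\|\bar s-\bar t\|\le2\delta$ and $\bar s=\phi(\bar y)$. Thus $\|F(\bar y+\phi(\bar y))+\bar b\|=O(m\delta)$. Since $J_G$ is nonexpansive, $\|\hat x-\bar y\|=O(m\delta)$. The vector
\[
\bar y-\hat x+F(\hat x+\phi(\hat x))-F(\bar y+\phi(\bar y))
\]
belongs to $F(\hat x+\phi(\hat x))+G(\hat x)$, and its norm is at most $(\ell+2)\|\hat x-\bar y\|=O(m\delta)$.

\emph{Cost.} The nodes requested by Algorithm 2 lie in a union $\Sigma$ of $O(m)$ sections of $[-\rho,\rho]^k$ by axis-parallel hyperplanes. A snapshot of level $j$ requires only snapshots of level $j-1$ within distance $m^2h_j$. Therefore every node used at level $j$ lies within distance $m^2\sum_{i>j}h_i\le m^2h_j\le1$ of $\Sigma$. There are $O(m^3h_j^{1-k})$ such nodes. By Lemma~\ref{lem:solver}, each costs $O(m^{4k+4}\mu_j^{-1})=O(m^{4k+4}h_j^2\delta^{-2})$ calls, including the computation of $s_p$ at the last level. The total is
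\[
O\Bigl(m^{4k+7}\delta^{-2}\sum_{j=0}^mh_j^{3-k}\Bigr)=O\Bigl(m^{4k+8}\max\bigl\{\delta^{-(k+1)/2},\,\delta^{1-k}\bigr\}\Bigr),
\]
because $\delta\le h_j\le\sqrt\delta$. In the finite-dimensional variant each node costs $O((\dim\HH)^2m^4)$ calls, which gives the second bound.

\emph{Consequences.} For \eqref{normal} with $k$ finite, take $\phi=M-I$. If $k=0$, let $E$ be any line and note that $\nu(0)=\nu(1)$. Choosing the least $m\ge C$ with $Cm4^{-m}\le\eps$ gives the upper bounds in (a) and (b). If $M-I$ is compact, take a linear $\phi$ of finite rank with $\|M-I-\phi\|\le\eps/2$. Then every $\eps/2$-solution of \eqref{reduced} is an $\eps$-solution of \eqref{normal}.
\end{proof}

We turn to the lower bounds. The first task is to locate a part of the space on which the two operators can cancel each other.

\begin{definition}
We say that $M$ \emph{reverses} a Hilbert space $Z$ if there are a linear isometry $\iota:Z\to\HH$, a bounded linear $\Pi:\HH\to Z$, a bounded monotone linear $Q:Z\to Z$ and $\alpha>0$ such that $\Pi\iota=I$, the operator $\Theta=\Pi M\iota$ is invertible, and
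\[
\ip{Qt}{\Theta t}\le-\alpha\|t\|^2\qquad\text{for all }t\in Z.
\]
\end{definition}

\begin{lemma}\label{lem:reverse}
{\rm(i)} $M$ reverses $\R^d$ for every integer $d$ with $0\le d\le k$.

{\rm(ii)} If there is no $c>0$ for which $M-cI$ is compact, then $M$ reverses $\ell_2$.
\end{lemma}

\begin{proof}
(i) The case $d=0$ is trivial. For $d\ge1$, we first find a $d$-dimensional subspace that contains no eigenvector of $M$ with a positive eigenvalue.

Suppose that $M$ has finitely many positive eigenvalues. By \eqref{rank}, each corresponding eigenspace $E_c$ has codimension at least $d$. A real vector space is not a finite union of proper subspaces. So we can choose independent $z_1,\dots,z_d$ with $z_i\notin E_c+\spn(z_1,\dots,z_{i-1})$ for all $i$ and $c$, and their span works. If $M$ has infinitely many positive eigenvalues, take eigenvectors $u_1,\dots,u_{2d}$ with distinct eigenvalues, and use the span of the vectors $u_{2i-1}+u_{2i}$.

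Let $\iota$ be an isometry of $\R^d$ onto this subspace. Put $\Theta_0=\iota^*M\iota$ and $O=(I-\iota\iota^*)M\iota$. The range of $O$ is finite-dimensional. Take $K$ from Theorem~\ref{thm:pole}, extend it by zero on $(\ran O)^\perp$, and set $\Pi=\iota^*+K(I-\iota\iota^*)$. Then $\Pi\iota=I$ and $\Theta=\Theta_0+KO$. An eigenvalue $c\ge0$ of $\Theta$ would give a real $t\ne0$ with $\Theta_0t=ct$ and $Ot=0$, that is, $M\iota t=c\,\iota t$. This is excluded by the choice of the subspace and the invertibility of $M$.

The rest is the classical factorization into accretive matrices; see \cite{BJ}. Since $-\Theta$ has no eigenvalue in $(-\infty,0]$, it has a real square root $S$ whose spectrum lies in the open right half-plane. By Lyapunov's theorem, there is a symmetric positive definite $X$ with $\ip{XSt}t>0$ for all $t\ne0$. Take $Q=XS$. Then $Q$ is monotone, and $-\ip{Qt}{\Theta t}=\ip{St}{XS(St)}>0$ for $t\ne0$.

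(ii) We claim that there is $\sigma>0$ such that every closed subspace of finite codimension contains a unit vector $z$ with $\bigl\|z-Mz/\|Mz\|\bigr\|\ge\sigma$.

Otherwise, for each $\sigma>0$ there is such a subspace $X$ in which all unit vectors satisfy $\bigl\|Mz-\|Mz\|z\bigr\|\le\sigma\|M\|$. Apply this to orthonormal $z,z'\in X$ and to $(z+z')/\sqrt2$, and take inner products with $z-z'$. This gives $\bigl|\|Mz\|-\|Mz'\|\bigr|\le5\sigma\|M\|$. The space $X$ is infinite-dimensional, so any two of its unit vectors are orthogonal to a third. Hence $\|(M-cI)|_X\|\le11\sigma\|M\|$ for some $c\in[\|M^{-1}\|^{-1},\|M\|]$. Letting $\sigma\to0$ along a sequence for which $c$ converges, we find that $M-cI$ is compact for some $c>0$. This contradiction proves the claim.

Choose such unit vectors $z_1,z_2,\dots$ successively, so that the spaces $\spn(z_i,Mz_i)$ are mutually orthogonal. Put $z_i'=Mz_i/\|Mz_i\|$ and $\pi_i=2(z_i-z_i')/\|z_i-z_i'\|^2$. The $\pi_i$ are orthogonal, $\|\pi_i\|\le2/\sigma$, $\ip{\pi_i}{z_i}=1$ and $\ip{\pi_i}{Mz_i}=-\|Mz_i\|$. Take $\iota t=\sum_it_iz_i$, $\Pi x=(\ip{\pi_i}x)_i$ and $Q=I$. Then $\Theta$ is diagonal with entries $-\|Mz_i\|$, and all requirements hold.
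\end{proof}

\begin{lemma}\label{lem:embed}
Suppose that $M$ reverses $Z$. Let $Y\subset\ker(M-I)$ be a closed subspace orthogonal to the ranges of $\iota$, $M\iota$ and $\Pi^*$. Let $C_0\subset Z$ be nonempty, bounded, closed and convex, and let $\Lambda>0$. Consider the solvable inclusions
\begin{equation}\label{model}
0\in\Omega(t,y)+N_{C_0\times(\ball\cap Y)}(t,y)
\end{equation}
in $Z\times Y$, where $\Omega=(\Omega_1,\Omega_2)$ is $\Lambda$-Lipschitz continuous and satisfies
\begin{equation}\label{gain}
\|\Delta\Omega_1\|^2\le4\ip{\Delta\Omega_2}{\Delta y}+\Lambda^2\|\Delta t\|^2 .
\end{equation}
There is $c_0>0$ such that, whenever $\NN(c_0\eps)<\infty$, some deterministic algorithm finds an $\eps$-solution of each of them with at most $\NN(c_0\eps)$ evaluations of $\Omega$.
\end{lemma}

\begin{proof}
Put $\beta=(\|\Theta\|^2+\Lambda^2/4)/\alpha$. For $\xi\in\HH$, write $t=\Theta^{-1}\Pi\xi$ and $y=P_Y\xi$, and define
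\[
F(\xi)=\Pi^*\bigl(\Omega_1(t,y)-\beta Qt\bigr)+\Omega_2(t,y).
\]
By \eqref{gain},
\begin{align*}
\ip{\Delta F}{\Delta\xi}&=\ip{\Delta\Omega_1}{\Theta\Delta t}-\beta\ip{Q\Delta t}{\Theta\Delta t}+\ip{\Delta\Omega_2}{\Delta y}\\
&\ge\bigl(\tfrac12\|\Delta\Omega_1\|-\|\Theta\|\,\|\Delta t\|\bigr)^2\ge0 .
\end{align*}
So $F$ is monotone. It has a Lipschitz constant independent of $\Omega$. Let
\[
G=\beta\,\iota Q\iota^*+N_C,\qquad C=\iota C_0+(\ball\cap Y).
\]
This operator is maximally monotone, has bounded domain, and does not depend on $\Omega$.

For $x=\iota t+y\in C$ we have $\Pi Mx=\Theta t$ and $P_YMx=y$. Hence $\iota^*$ and $P_Y$ map the vector $F(Mx)+\beta\iota Q\iota^*x$ to $\Omega_1(t,y)$ and $\Omega_2(t,y)$, respectively. Its component orthogonal to $\ran\iota\oplus Y$ is absorbed by $N_C(x)$. Thus \eqref{normal} at $x$ and \eqref{model} at $(t,y)$ have the same residual. An evaluation of $F$ costs one evaluation of $\Omega$, and the resolvents of $G$ cost none. A fixed rescaling, followed by the inverse change of variables, gives a pair $(A,B)$ satisfying Assumptions 1 and 2.
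\end{proof}

\begin{theorem}\label{thm:lower}
The lower bounds in Theorem~\ref{thm:main}{\rm(a),(b)}, assertion {\rm(c)}, and the ``only if'' part of {\rm(d)} hold.
\end{theorem}

\begin{proof}
\emph{Step 1: the bound $\eps^{1-d}$ for every integer $d$ with $2\le d\le k$.} Let $f$ be a discrete Brouwer function on $\{0,\dots,n\}^d$, and let $C_0=[0,1]^d$. For $t\in\R^d$, let $\lambda_p(t)$ now denote the multilinear interpolation weights of the point $nP_{C_0}t$ on this grid, where $P_{C_0}$ is the metric projection. Put $\hat f(t)=\sum_p\lambda_p(t)f(p)$. Note that $\sum_p|\Delta\lambda_p|\le2n\sqrt d\,\|\Delta t\|$.

Let $t\in C_0$, and suppose that no node with $\lambda_p(t)>0$ is a zero of $f$. No two of these nodes carry opposite values, so $\|\hat f(t)\|_1=1$. Also $\hat f_i(t)\ge0$ if $t_i=0$, and $\hat f_i(t)\le0$ if $t_i=1$. Consequently
\begin{equation}\label{far}
d\bigl(0,-\hat f(t)+N_{C_0}(t)\bigr)\ge1/\sqrt d .
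\end{equation}
Apply Lemmas~\ref{lem:reverse} and~\ref{lem:embed} with $Y=\{0\}$ and $\Omega_1=-\hat f/n$. The constant $\Lambda$ does not depend on $n$, and a zero of $f$ gives a solution of \eqref{model}. For $\eps=1/(2n\sqrt d)$, inequality \eqref{far} shows that an $\eps$-solution gives positive weight to a zero of $f$. Each evaluation of $\Omega$ reads at most $2^d$ values of $f$. Theorem~\ref{thm:CD} therefore gives $2^d(\NN(c_0\eps)+1)\ge c_dn^{d-1}$. Since $\NN$ is nonincreasing, this proves (c), the lower bound in (b), and the lower bound in (a) for $k\ge3$.

\medskip
\emph{Step 2: hard instances for $\dim\HH=\infty$ and $k\le2$.} Take $d=2$ if $k=2$, and $d=0$ otherwise. For $d=0$ the grid is a single node of weight $1$, and $f=0$. Since $M-I$ has finite rank, we can choose $Y$ infinite-dimensional in Lemma~\ref{lem:embed}. Fix orthonormal vectors $e_p\in Y$ indexed by the grid, and let $E_0$ be their span. For a linear isometry $U:Y\to Y$ with $\ran U\perp E_0$, put
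\[
\zeta=\sqrt{1-n^{-2}},\qquad W=I-\zeta U,\qquad z_p=\frac1nW^{-1}e_p=\frac1n\sum_{j\ge0}\zeta^jU^je_p .
\]
The spaces $U^jE_0$ are mutually orthogonal, so the $z_p$ are orthonormal. Define
\[
y^*(t)=\sum_p\lambda_p(t)z_p,\qquad b(t)=Wy^*(t)=\frac1n\sum_p\lambda_p(t)e_p,\qquad \chi(t,y)=\max\bigl\{0,\tfrac18-\|y-y^*(t)\|\bigr\},
\]
\[
\Omega_1(t,y)=-\frac1n\,\chi(t,y)\hat f(t),\qquad \Omega_2(t,y)=Wy-b(t).
\]

We check the hypotheses of Lemma~\ref{lem:embed}. With absolute constants, $\|\Delta b\|=O(\|\Delta t\|)$ and $\|\Delta\Omega_1\|\le\|\Delta y\|/n+O(\|\Delta t\|)$. Since $U$ is an isometry and $\Delta b\perp\ran U$,
\[
\ip{W\Delta y}{\Delta y}=\tfrac12\|W\Delta y\|^2+\tfrac1{2n^2}\|\Delta y\|^2,\qquad \ip{\Delta b}{\Delta y}=\ip{\Delta b}{W\Delta y}.
\]
Hence
\begin{equation}\label{strong}
\ip{\Delta\Omega_2}{\Delta y}\ge\tfrac1{2n^2}\|\Delta y\|^2-\tfrac12\|\Delta b\|^2 .
\end{equation}
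So $\Omega$ is $\Lambda$-Lipschitz continuous and satisfies \eqref{gain}, with an absolute constant $\Lambda$. If $f(p)=0$, then $(p/n,z_p)$ solves \eqref{model}.

Let $\eps=1/(32n^2)$, and let $(t,y)$ be an $\eps$-solution of \eqref{model}. Comparing it with $(t,y^*(t))$ in \eqref{strong} gives $\|y-y^*(t)\|\le2n^2\eps=\frac1{16}$. Thus $\chi(t,y)\ge\frac1{16}$. For $d=2$, inequality \eqref{far} and $\eps<1/(16\sqrt2\,n)$ then show that some node with $\lambda_p(t)>0$ is a zero of $f$.

\medskip
\emph{Step 3: choosing $U$ against the algorithm.} Run the algorithm of Lemma~\ref{lem:embed}, and regard its output as a last query. Let the queries be $(t_i,y_i)$, $1\le i\le q$. Put $V_i=\spn(y_1,\dots,y_i)$ and $V_0=\{0\}$. We build $U$ during the run, as is usual for resisting oracles \cite{Nem}.

Whenever $V_i\ne V_{i-1}$, take a unit vector $u\in V_i\cap V_{i-1}^\perp$, and let $Uu$ be a unit vector of $Y$ orthogonal to $E_0+V_i+UV_{i-1}$. At the end, extend $U$ by an isometry from $V_q^\perp$ into $(E_0+V_q+UV_q)^\perp$, with complements taken in $Y$. Then $U$ is an isometry with $\ran U\perp E_0$, and $U(V_{i-1}^\perp)\perp V_i$ for each $i$. The last property means that
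\begin{equation}\label{nil}
U^*V_i\subset V_{i-1}.
\end{equation}
It follows that the restrictions of both $U$ and $U^*$ to $V_i$ are determined at time $i$. So are $\Omega_2(t_i,y_i)$ and
\[
\ip{y_i}{y^*(t_i)}=\sum_{j\ge0}\zeta^j\ip{(U^*)^jy_i}{b(t_i)}.
\]
Since $\|y^*(t)\|^2=\sum_p\lambda_p(t)^2$, the number $\chi(t_i,y_i)$ is determined at time $i$ as well.

We can therefore answer each query when it is made. We read $f$ only if $\chi(t_i,y_i)>0$, and then only at the nodes with $\lambda_p(t_i)>0$. The extension of $U$ is possible after any number of queries, so the answers always agree with an admissible instance. Hence $q\le\NN(c_0\eps)+1$, and the last query is an $\eps$-solution of the final instance.

\medskip
\emph{Step 4: counting the values that are read.} Put $V=V_q$. We claim that
\begin{equation}\label{trace}
\sum_p\|P_Vz_p\|^2\le q/n^2 .
\end{equation}
Indeed, $P_{E_0}\preceq I-\zeta^2UU^*=W+W^*-WW^*$. Hence
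\[
W^{-1}P_{E_0}(W^*)^{-1}\preceq W^{-1}+(W^*)^{-1}-I .
\]
The vectors $u$ of Step 3 form an orthonormal basis of $V$. For each of them, \eqref{nil} and the Neumann series give $\ip{(W^*)^{-1}u}u=1$. Therefore
\[
n^2\sum_p\ip u{z_p}^2=\|P_{E_0}(W^*)^{-1}u\|^2\le1 .
\]
Summing over $u$ proves \eqref{trace}.

Call a node $p$ \emph{open} if $\|P_Vz_p\|\ge\frac19$. By \eqref{trace}, at most $81q/n^2$ nodes are open. Suppose that $\chi(t_i,y_i)>0$, and choose $p$ with $\lambda_p(t_i)\ge\frac14$. Then $\ip{y_i}{z_p}\ge\frac18$ and $\|y_i\|\le\frac98$, so $p$ is open.

In particular, the last query produces an open node. So $q\ge n^2/81$, which is the order $\eps^{-1}$ required for $k\le1$. For $k=2$, each node that is read lies within $\ell_\infty$-distance $1$ of an open node. Our simulation is thus a deterministic algorithm that finds a zero of any discrete Brouwer function on $\{0,\dots,n\}^2$ after reading at most $729(\NN(c_0\eps)+1)/n^2$ distinct values. By Theorem~\ref{thm:CD},
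\[
\NN(c_0\eps)+1\ge c_2n^3/729,
\]
which is of order $\eps^{-3/2}$.

\medskip
\emph{Step 5: noncompact mismatch.} Suppose that $v-cw$ is compact for no $c>0$. Then $M$ reverses $\ell_2$. Apply Lemma~\ref{lem:embed} with $Y=\{0\}$ and with $C_0$ the unit ball of $\ell_2$. Let $\varrho$ be the retraction of Theorem~\ref{thm:BS}, composed with $P_{C_0}$. Since $\varrho(t)=t$ on the sphere, $d(0,\varrho(t)+N_{C_0}(t))\ge1$ for all $t\in C_0$. With $(e_i)$ the standard basis of $\ell_2$, put
\[
\Omega^{(i)}(t)=\min\{1,\,4\|t-e_i/2\|\}\,\varrho(t),\qquad i\ge1 .
\]
These mappings are uniformly Lipschitz continuous, and $\Omega^{(i)}(e_i/2)=0$. The mapping $\Omega^{(i)}$ agrees with $\varrho$ outside the ball of radius $\frac14$ around $e_i/2$, so all its $\frac12$-solutions lie in that ball. These balls are disjoint.

Suppose that $\NN(c_0/2)<\infty$, and answer the queries according to $\varrho$. The first $\NN(c_0/2)$ answers agree with $\Omega^{(i)}$ for all but finitely many $i$. The algorithm must then return the same point for infinitely many $i$, and that point is a $\frac12$-solution for at most one of them. Hence $\NN(c_0/2)=\infty$.
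\end{proof}

\begin{remark}
(a) Theorem~\ref{thm:upper} does not require $\phi$ to be linear. Its bounds therefore also apply to known bi-Lipschitz bijections $v,w$ such that $v-cw$ takes its values in a $k$-dimensional subspace for some $c>0$. We claim lower bounds only for linear kernels.

(b) Algorithms 1 and 2 are designed to minimize the exponent in the number of calls. We have not optimized the logarithmic factors or the work between calls.
\end{remark}

\section{Examples}\label{sec4}

\begin{example}
The first numerical example of \cite{source} uses $A(x)=Qx+b$ on $\R^3$, with
\[
Q=\begin{bmatrix}1&-3&0\\0&2&0\\0&0&1\end{bmatrix},\qquad v=\operatorname{diag}(1,3,3),
\]
and the nonnegative orthant as constraint set. If the orthant is replaced by the Euclidean unit ball $C$, then $(N_C,v)$ is no longer monotone. However, $(N_C,I)$ is monotone and $\rank(v-3I)=1$. By Theorem~\ref{thm:main}(b), polylogarithmically many evaluations and projections suffice. This holds for every nonempty compact convex $C$ and every Lipschitz continuous $A$ that forms a monotone pair with $v$. For the kernels $v=\operatorname{diag}(1,2,3)$ and $w=I$, by contrast, $k=2$, and the class defined by Assumptions 1 and 2 requires at least of the order of $1/\eps$ calls.
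\end{example}

\begin{example}
Consider a game with two players, whose variables lie in $\HH_1$ and $\R^d$, and a nonempty bounded closed convex shared constraint $C$. Suppose that the pseudo-gradient $A$ is Lipschitz continuous and becomes monotone when the players are given weights $r_1,r_2>0$, in the manner of Rosen \cite{Rosen}. Then $(A,v)$ is monotone for $v=\operatorname{diag}(r_1I,r_2I)$. The variational equilibria solve $0\in A(x)+N_C(x)$, so $w=I$ and $k\le d$. Up to logarithmic factors, and whatever the dimension of $\HH_1$, an $\eps$-solution is found with $O(\eps^{-1})$ calls if $d=1$ and with $O(\eps^{-3/2})$ calls if $d=2$.
\end{example}

\begin{example}
Let $\dim\HH=\infty$, let $E$ be a known subspace of finite dimension $k$, and let $\sigma>0$ be known. Suppose that $B$ is maximally monotone with $\dom B\subset R\,\ball$, and that $A$ is $L$-Lipschitz continuous with
\[
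\ip{A(x)-A(x')}{x-x'}\ge-\sigma\|P_E(x-x')\|^2 .
\]
The deterministic complexity of this class also has exponent $\nu(k)$. For the upper bound, work in $\HH\times E$ with
\[
F(x,s)=\bigl(A(x)+\sigma P_Ex-\sigma s,\ \sigma P_Ex\bigr),\qquad G=B\times N_{\{0\}},\qquad \phi(x,s)=(0,P_Ex).
\]
Then $F$ is monotone, and \eqref{reduced} at $(x,0)$ has the same residual as \eqref{main} at $x$. So Theorem~\ref{thm:upper} applies after normalization. For the lower bound, \eqref{gain} implies
\[
\ip{\Delta\Omega_1}{\Delta t}+\ip{\Delta\Omega_2}{\Delta y}\ge-(1+\Lambda^2/4)\|\Delta t\|^2 .
\]
Place $Z$ in $E$ and $Y$ in $E^\perp$, and compose $\Omega$ with the projection onto $Z\oplus Y$. After a fixed rescaling, the instances in Steps 1--4 of the proof of Theorem~\ref{thm:lower} belong to the present class.
\end{example}

\section{Conclusion}\label{sec5}

A common kernel is not necessary for splitting under pair monotonicity. For invertible linear kernels, a Lipschitz continuous $A$, and an operator $B$ with bounded domain and everywhere defined resolvents, the deterministic complexity is finite exactly when the mismatch is compact. It is polynomial exactly when the mismatch has finite rank $k$. In infinite dimension the exponent is then $\max\{1,(k+1)/2,k-1\}$.

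Three questions remain open. We do not know whether randomization can lower the exponent $3/2$ for $k=2$. We have not classified singular or nonlinear kernels. Finally, for a compact mismatch of infinite rank, it would be interesting to express the growth of $\NN(\eps)$ in terms of the singular values of $v-cw$.

\end{document}
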